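# TWO-POINT STEPSIZES DO NOT MATCH TUNED SVRG ON CONVEX FINITE SUMS, BUT THE LONG ONE DOES ON LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-point (Barzilai–Borwein) stepsizes are used to set the learning rate of SVRG automatically. We ask whether they retain the complexity $O((n+\kappa)\log(1/\varepsilon))$ of tuned SVRG, where $\kappa$ is the condition number. In the worst case they do not, for any epoch length. With $n\asymp\kappa$, the long stepsize can need $\kappa^{7/6}/\operatorname{polylog}\kappa$ component gradients to halve the error. The short stepsize, and the switching method STSG of Shao, Xue, Yu and Zheng, can need $\Omega(\kappa)$ epochs. On quadratic sums, however, the unmodified long stepsize matches tuned SVRG up to logarithms. Its rate per epoch is then independent of $\kappa$, and so is its local rate on twice continuously differentiable problems such as logistic regression.

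*Key words and phrases.* Finite sums, variance reduction, two-point stepsize, lower bounds.

## 1. Introduction

Regularized logistic regression and least squares are two instances of the problem

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$, denote the minimizer by $w_*$, and measure cost in evaluations of the gradients $\nabla f_i$.

### 1.1. Background of SVRG

SVRG [4] works in epochs, each made of one full gradient and $T$ stochastic steps. With a learning rate of order $1/L$, with $T$ of order $\kappa$, and with a random inner iterate as the next snapshot, it solves (1) at cost $O((n+\kappa)\log(1/\varepsilon))$.

To avoid tuning, Tan, Ma, Dai and Qian [8] take as learning rate the long stepsize of Barzilai and Borwein [1], divided by $T$. The STSG method of Shao, Xue, Yu and Zheng [7] switches between the long and the short stepsize. Both analyses require $T$ of order $\kappa^3$ and give a factor $1-\Theta(1/\kappa)$ per epoch. The experiments in both papers use $T=2n$ and report performance comparable to that of SVRG.

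Later work obtains better guarantees by changing the method. Li, Wang and Giannakis [5] rescale the stepsize using $\kappa$ and modify the averaging and the epoch length. Dubois-Taine et al. [3] use AdaGrad steps instead.

### 1.2. Motivation and organization

These results leave open whether the original rules are as fast as tuned SVRG. We answer this as follows.

| Rule and problem | Result |
|---|---|
| Long, quadratic, $T\gtrsim\kappa\log^2\kappa$ | $O(\log(\kappa/\varepsilon))$ epochs suffice (Theorem 2.4) |
| Either, even $T\le\kappa/5$ | The method may fail to converge (Lemma 3.1) |
| Short or STSG, any $T$ | Halving the error can take $\Omega(\kappa)$ epochs (Theorem 3.2) |
| Long, $\kappa^{3/4}\le T\le\kappa^{4/3}$ | Halving can take $\tilde\Omega(\kappa^{2/3}/\sqrt T)$ epochs (Theorem 3.7) |
| Long, any $T$, $n\asymp\kappa$ | Halving can cost $\tilde\Omega(\kappa^{7/6})$ gradients (Corollary 2) |

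The last two rows are the main result. They come from an interaction between the secant pair and the control variate of SVRG. The noise left in one snapshot drives a random walk throughout the next epoch. A one-sided quadratic reflects this walk, and the two-point quotient reads the resulting displacement as curvature.

Section 2 states the method and proves the upper bound. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. Algorithm

**Definition 2.1.** An *instance of condition number at most $\kappa$* is a problem (1) with $L/\mu\le\kappa$, together with a starting point. The *error* of the snapshot $\tilde w_k$ is $\Delta_k=F(\tilde w_k)-F(w_*)$.

We write $t_+=\max\{t,0\}$, $t_-=\max\{-t,0\}$ and $\|x\|_H^2=x^\top Hx$.

### 2.1. Preparation: two-point stepsize

Let $s_k=\tilde w_{k+1}-\tilde w_k$ and $y_k=\nabla F(\tilde w_{k+1})-\nabla F(\tilde w_k)$. Co-coercivity, the Cauchy–Schwarz inequality and strong convexity give

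$$\frac1L\le\tau^{\rm short}_{k+1}:=\frac{s_k^\top y_k}{\|y_k\|^2}\le\tau^{\rm long}_{k+1}:=\frac{\|s_k\|^2}{s_k^\top y_k}\le\frac1\mu .\tag{2}$$

### 2.2. Algorithm

**Algorithm 1** ([8], [7]). Given $\tilde w_0$, $\eta_0>0$ and $T$, do the following for $k=0,1,\dots$

1. Set $w_0=\tilde w_k$. For $t=0,\dots,T-1$, draw $i_t$ uniformly and independently, and set
$$w_{t+1}=w_t-\eta_k\big(\nabla f_{i_t}(w_t)-\nabla f_{i_t}(\tilde w_k)+\nabla F(\tilde w_k)\big).$$
2. Set $\tilde w_{k+1}=w_T$ and $\eta_{k+1}=\tau_{k+1}/T$.

The *long rule* takes $\tau_{k+1}=\tau_{k+1}^{\rm long}$, and the *short rule* takes $\tau_{k+1}=\tau_{k+1}^{\rm short}$. *STSG* takes the short value when $s_k^\top y_k$ is below a fixed positive threshold, and the long value otherwise. If $s_k=0$, the learning rate is kept. We put $\tau_0=T\eta_0$.

**Remark 1.** Replace $f_i(w)$ by $cr^2f_i(w/r)$, $\tilde w_0$ by $r\tilde w_0$, and $\eta_0$ by $\eta_0/c$. Under the long or the short rule, this multiplies the iterates by $r$ and $s_k^\top y_k$ by $cr^2$. In a lower bound we may therefore choose $\eta_0$ ourselves. If $s_k^\top y_k$ is bounded above, or bounded away from zero, we can also force STSG to follow the short rule, or the long rule, respectively.

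**Remark 2.** Repeating every component equally often does not change the law of the iterates. An example with one component is thus an example for every $n$.

### 2.3. Convergence analysis

In this subsection we scale so that $L=1$ and $\mu=1/\kappa$. Enlarging $\kappa$ if necessary, we take $\kappa\ge e^2$. We consider epochs $k\ge1$, for which $\tau_k\in[1,\kappa]$ by (2).

**Assumption 1.** The long rule is used, and $T\ge C_0\kappa\ln^2\kappa$ for a sufficiently large absolute constant $C_0$.

**Assumption 2.** Each $f_i$ is quadratic, with Hessian $H_i$.

Let $H=\nabla^2F$, and define

$$x_k=\tilde w_k-w_*,\quad M_k=(I-\eta_kH)^T,\quad \bar s_k=-(I-M_k)x_k,\quad e_k=s_k-\bar s_k .$$

Then $x_{k+1}=M_kx_k+e_k$. We stop if $x_k=0$. For $\lambda\in(0,1]$, put $u=\tau_k\lambda$ and $\beta=\beta_k(\lambda)=(1-u/T)^T$. We have

$$\beta u\le\frac u{1+u}\le1-\beta\le\min\{1,u\},\qquad(1-\beta)^2\Big(1+\frac u2\Big)\le\min\Big\{u^2,\frac{3u}2\Big\}.\tag{3}$$

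The bound by $u^2$ follows from $\beta\ge(1-u/2)^2$ when $u\le2$, and from $1-\beta\le1$ when $u\ge2$. The other bounds follow from $(1-u)_+\le\beta\le1/(1+u)$.

**Lemma 2.2.** Let $\gamma=\kappa(1+\ln T)/T$. Conditionally on the preceding epochs,

$$\mathbb Ee_k=0,\qquad \mathbb E\big[\|e_k\|_H^2+\|e_k\|^2/\tau_k\big]\le4\gamma\|\bar s_k\|_H^2,\qquad\mathbb E\Delta_{k+1}\le\Delta_k .$$

*Proof.* Put $d_t=w_t-\tilde w_k$ and $\xi_t=(H_{i_t}-H)d_t$. The $\xi_t$ are martingale differences, and $\mathbb E\|\xi_t\|^2\le\mathbb E\|d_t\|_H^2$. Moreover,

$$d_t-\mathbb Ed_t=-\eta_k\sum_{r<t}(I-\eta_kH)^{t-1-r}\xi_r,\qquad\|\mathbb Ed_t\|_H\le\|\bar s_k\|_H .$$

Since $\lambda(1-\eta_k\lambda)^{2j}\le1/(\eta_k(j+1))$, we get

$$\mathbb E\|d_t-\mathbb Ed_t\|_H^2\le\gamma\max_{r<t}\mathbb E\|d_r\|_H^2 .$$

As $\gamma\le1/2$, induction gives $\mathbb E\|d_t\|_H^2\le2\|\bar s_k\|_H^2$. Hence $\mathbb E\|e_k\|_H^2\le2\gamma\|\bar s_k\|_H^2$ and $\mathbb E\|e_k\|^2\le2\eta_k\tau_k\|\bar s_k\|_H^2$, where $\eta_k\le\gamma$. The last claim follows from $\beta^2+2\gamma(1-\beta)^2\le1$. ∎

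Fix a small absolute constant $\theta>0$. Call epoch $k$ *accurate* if

$$\|e_k\|_H^2+\|e_k\|^2/\tau_k\le\theta^2\|\bar s_k\|_H^2 .$$

Define $v_k=\|s_k\|/\tau_k$ and $R_k=\tau_k/\tau_{k+1}=\tau_k\|s_k\|_H^2/\|s_k\|^2$. The next lemma shows that either the stepsize grows or the speed $v_k$ falls.

**Lemma 2.3.** If epochs $k$ and $k+1$ are accurate and $R_k\le2$, then

$$R_{k+1}\le2,\qquad v_{k+1}^2(1+R_{k+1}/2)\le1.2\,v_k^2 .$$

*Proof.* Accuracy and $R_k\le2$ imply that $s_k$ and $\bar s_k$ agree up to relative error $O(\theta)$, in both $\|\cdot\|$ and $\|\cdot\|_H$. Write $s_{k+1}=d+d'+e_{k+1}$, where

$$d=-(I-M_{k+1})M_kx_k,\qquad d'=-(I-M_{k+1})e_k .$$

Then $d=g(H)\bar s_k$, with

$$g(\lambda)=\frac{1-\beta_{k+1}}{\lambda}\cdot\frac{\lambda\beta_k}{1-\beta_k}=\frac{\eta_{k+1}\sum_{t=0}^{T-1}(1-\eta_{k+1}\lambda)^t}{\eta_k\sum_{t=1}^T(1-\eta_k\lambda)^{-t}} .$$

This function is positive and decreasing. So the Rayleigh quotient of $d$ is at most that of $\bar s_k$, which is $(1+O(\theta))/\tau_{k+1}$.

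By Markov's inequality, at least half of $\|\bar s_k\|^2$ lies on eigenvalues $\lambda\le3/\tau_{k+1}\le6/\tau_k$. For these eigenvalues, (3) gives $g(\lambda)\ge(1-6/T)^T\tau_{k+1}/(4\tau_k)$. Thus $\|d\|\ge c\,\tau_{k+1}v_k$ for an absolute constant $c>0$.

Let $|x|^2=\|x\|^2+\frac12\tau_{k+1}\|x\|_H^2$. By (3),

$$|d'|^2\le\tfrac32\tau_{k+1}\|e_k\|_H^2=O(\theta^2)\|s_k\|^2=O(\theta^2)\|d\|^2 .$$

Accuracy of epoch $k+1$ gives $|e_{k+1}|=O(\theta)|d+d'|=O(\theta)\|d\|$. Hence $|s_{k+1}-d|=O(\theta)\|d\|$, and so $R_{k+1}\le1+O(\theta)$.

Finally, (3) gives $|d|\le\tau_{k+1}\|HM_kx_k\|\le\tau_{k+1}\|\bar s_k\|/\tau_k$. The second claim follows because $|s_{k+1}|^2=\tau_{k+1}^2v_{k+1}^2(1+R_{k+1}/2)$. ∎

**Theorem 2.4.** Under Assumptions 1 and 2, for $\varepsilon,\delta\in(0,1/2)$, Algorithm 1 reaches $\Delta_k\le\varepsilon\Delta_1$ with probability at least $1-\delta$ within

$$O\big(\ln(1/\varepsilon)+\ln\kappa\,\ln(1/\delta)\big)$$

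epochs. With $T\asymp n+\kappa\ln^2\kappa$ and fixed $\delta$, the cost is $O((n+\kappa\ln^2\kappa)\ln(\kappa/\varepsilon))$.

*Proof.* Consider a block of $K=\lceil C_1\ln\kappa\rceil$ consecutive accurate epochs. Every product of consecutive $R_k$ lies in $[1/\kappa,\kappa]$. So one of the first $\lceil\log_2\kappa\rceil+1$ epochs has $R_k\le2$, and Lemma 2.3 applies from then on. Since $1+R/2\ge\frac32R^{1/3}$, the next $j$ epochs multiply $v_k^2$ by at most $\kappa^{1/3}\,0.8^j$.

In an accurate epoch, (3) also gives

$$\frac{\|x_k\|_H}{4\kappa^2}\le v_k\le2\sqrt\kappa\,\|x_k\|_H,\qquad\|x_{k+1}\|_H\le2\|x_k\|_H .$$

For a large absolute constant $C_1$, such a block therefore multiplies the error by at most $1/\kappa$.

By Lemma 2.2, a block contains an inaccurate epoch with probability at most $4K\gamma/\theta^2$. This is at most $1/100$ when $C_0$ is large. Let $\nu=1/\ln\kappa\le1/2$. Hölder's inequality and the last claim of Lemma 2.2 give, conditionally on the epochs before $k$,

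$$\mathbb E(\Delta_{k+K}/\Delta_k)^\nu\le e^{-1}+100^{-(1-\nu)}<0.47 .\tag{4}$$

Hence $\mathbb P(\Delta_{1+jK}>\varepsilon\Delta_1)\le\varepsilon^{-\nu}2^{-j}$, which proves the theorem. ∎

**Corollary 1.** Suppose Assumption 1 holds and each $f_i$ is twice continuously differentiable. There is an absolute constant $\rho<1$ such that $\limsup_k\Delta_k^{1/k}\le\rho$ almost surely on the event $\{\tilde w_k\to w_*\}$. Conditionally on the first epoch, the probability of this event tends to one as $\Delta_1\to0$.

*Proof.* We first show that (4), with $1/2$ in place of $0.47$, holds on some sublevel set of $F$.

Take starting states with $x_k\to0$ along which $x_k/\|x_k\|$ and $\tau_k$ converge, and divide the iterates by $\|x_k\|$. A block has finitely many sample sequences. Consider one that is accurate for the quadratic expansion of the $f_i$ at $w_*$. Along it, the rescaled iterates and the stepsizes converge to those of the quadratic problem, until the latter reaches its minimizer. If it does reach it, then $\Delta_{k+K}/\Delta_k\to0$, because one epoch increases the error by at most a bounded factor.

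Linearizing a single epoch also gives $\mathbb E\Delta_{k+1}\le(1+o(1))\Delta_k$, uniformly in $\tau_k\in[1,\kappa]$. So the proof of (4) applies in the limit, and compactness gives the sublevel set.

It follows that $2^j\Delta_{1+jK}^\nu$, started inside this set and stopped on leaving it, is a nonnegative supermartingale. It is almost surely bounded, which gives the rate because $K\nu=O(1)$. The maximal inequality gives the last claim. ∎

## 3. Worst-case examples

### 3.1. Short epochs

Part (i) below adapts the known slow orbit of the batch two-point method [6]. Non-convergence in the case $T=1$ was shown in [2].

**Lemma 3.1.** Consider the long rule, the short rule or STSG, with any $n$ and $\eta_0$.

(i) If $T\le\kappa/2$, some instance of condition number at most $\kappa$ has $\Delta_k>\Delta_0/2$ for all $k\le\kappa/(8T)$.

(ii) If $T\le\kappa/5$ is even, some such instance has $\Delta_k>\Delta_0/2$ for all $k$.

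*Proof.* By Remarks 1 and 2, it suffices to treat the long and short rules with $n=1$.

(i) Take $F=\frac12(w_1^2+\kappa w_2^2)$ and $\eta_0=2/(\kappa+1)$. An inner step multiplies the two coordinates by $r$ and $-r$, where $r=(\kappa-1)/(\kappa+1)$. While this learning rate is used, the ratio $|s_{k,1}|/|s_{k,2}|$ is constant, and $\tilde w_0$ can give it any positive value. Since $T\eta_0\in(1/\kappa,1)$, we can choose the ratio so that the rule returns $\eta_0$ forever. Then $\Delta_k/\Delta_0=r^{2Tk}\ge1-4Tk/(\kappa+1)$.

(ii) Take $F'(w)=w+\max\{-1,\min\{4Tw,1\}\}$ and $\eta_0=1/T$. The condition number is $4T+1\le\kappa$. If $v=T|w|\in[1/4,1]$, an inner step flips the sign of $w$ and sends $v$ to $1-(1-1/T)v$. This map has the fixed point $v^\circ=1/(2-1/T)\in(1/2,2/3]$.

Start at $w=(v^\circ+1/8)/T$. Since $T$ is even, the snapshots are positive and decrease strictly towards $v^\circ/T$. Thus $y_k=s_k$, and both rules return $1/T$. At these points the error is $w^2/2+(v-1/8)/T$, which exceeds $\Delta_0/2$. ∎

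In particular, the choice $T=2n$ carries no convergence guarantee once $\kappa\ge10n$.

### 3.2. The short rule and STSG

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. For all large $\kappa$ and all $n$, $T$ and $\eta_0$, there is an instance of condition number at most $\kappa$ on which the short rule has $\Delta_k>\Delta_0/2$ for all $k\le c\kappa$. The same holds for STSG with any threshold.

*Proof.* Put $\bar\tau=3\cdot10^4$. Lemma 3.1(i) covers $T<\bar\tau$, so assume $T\ge\bar\tau$. Let $\mu=2/\kappa$, $b=\sqrt{10\mu}$ and $J=\lfloor1/(2000\mu)\rfloor$. On $\mathbb R\times\mathbb R^J$, take the single component

$$F(u,z)=\frac\mu2(u^2+\|z\|^2)-u+\frac12\sum_{j=1}^Jp_j^2,\qquad p_j=(r_j)_+,\quad r_j=b\Big(u-\frac j{10}\Big)-z_j .$$

Its gradient is $2$-Lipschitz. Start at the origin with $\tau_0=1$. An inner step is

$$u^+=u+\eta v,\qquad z_j^+=z_j+\eta(p_j-\mu z_j),\qquad r_j^+=r_j+\eta(bv-p_j+\mu z_j),$$

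where $v=1-\mu u-b\sum_jp_j$. As long as $u\le J/10$ and $\eta\le1$, a direct induction gives

$$0.99\le v\le1,\qquad0\le z_j\le1.03\,bu,\qquad0.99\,b\big(1-e^{-(u-j/10)_+}\big)\le p_j\le1.01\,b .\tag{5}$$

For the lower bound on $p_j$, note that $z_j=0$ up to and including the first time that $r_j>0$. Afterwards $r_j^+\ge(1-\eta)r_j+0.99\,b\eta$.

We claim that $\tau=\tau_k\in[1/2,\bar\tau]$ implies $\tau_{k+1}\in[1/2,\bar\tau]$. The lower bound is (2). During the epoch, $u$ advances from $\tilde u$ by an amount in $[0.99\tau,\tau]$. Call $j$ *new* if $r_j$ becomes positive in this epoch. Let $\delta p$ be the change in $p$, and let $A=\sum_{j\text{ new}}p_j^2\le\|\delta p\|^2$, where $p_j$ is evaluated at the end of the epoch.

We apply (5), first to the largest term and then to the whole sum, using $\int_0^D(1-e^{-t})^2dt\ge D-3/2$. This gives

$$A\ge0.09\,b^2,\qquad A\ge9.8\,b^2(0.99\tau-1.6).$$

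On the other hand,

$$s_k^\top y_k=\mu\|s_k\|^2+\|\delta p\|^2+\sum_{j\text{ new}}bp_j\Big(\frac j{10}-\tilde u\Big)\le\|\delta p\|^2+b^2\big(0.11\tau^2+5.05(\tau+0.1)^2\big).$$

The $z$-part of $y_k$ differs from $-\delta p$ by at most $\mu\bar\tau$ in norm, while $\|\delta p\|\ge0.3b$. So $\|\delta p\|^2\le1.02\|y_k\|^2$ for large $\kappa$.

If $\tau\ge20$, these bounds give $\tau_{k+1}\le1.02(1+0.6\tau)\le\tau$. If $\tau\le20$, they give $\tau_{k+1}\le1.02(1+2120/0.09)\le\bar\tau$. This proves the claim.

Consequently $u\le J/10$ during the first $\lfloor J/(10\bar\tau)\rfloor=\Omega(\kappa)$ epochs, and there $F\ge-1/(20000\mu)$. But $F(0)=0$, and minimizing along $z_j=bu$ shows that $F(w_*)\le-1/(2.01\mu)$. Remarks 1 and 2 complete the proof. ∎

So the order $1/\kappa$ of the progress per epoch established in [7] cannot be improved for STSG, however long the epochs are.

### 3.3. The long rule

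Let $\kappa$ be large, $\ell=\ln\kappa$, $\mu=4/\kappa$ and $\kappa^{3/4}\le T\le\kappa^{4/3}$. We follow the method for

$$N=\lfloor\kappa^{2/3}T^{-1/2}\ell^{-C}\rfloor$$

epochs, where the absolute constant $C$ is chosen last. We may assume $N\ge1$.

**The instance.** Define

$$\eta_*=(2\ell^{25}/\mu)^{1/3}T^{-1/2},\qquad\alpha_*=\mu T\eta_*,\qquad h_*=\eta_*\alpha_*,\qquad\zeta=\ell^{-20}h_* .$$

Let $q(z)=0$ for $z\le0$, and $q(z)=\frac12\min\{z,\zeta^{5/4}z^{-1/4}\}$ for $z>0$. This function is $\frac12$-Lipschitz and at most $\zeta/2$. The function $p(z)=zq(z)$ is nondecreasing, and our choice of $\eta_*$ gives

$$\sqrt T\,p(h_*)=\alpha_* .\tag{6}$$

Let $\varphi(t)=\min\{t_+,1\}$. Let $Q$ and $\Phi$ be the primitives of $q$ and $\varphi$ that vanish at zero.

Let $m$ be the largest power of two not exceeding $\kappa^{0.35}\sqrt T$. Split $\{1,\dots,m\}$ into its residue classes modulo $B=\lfloor\ell/200\rfloor$, and let $c(i)$ denote the class of $i$. The variables are $(u,z)\in\mathbb R\times\mathbb R^m$, and we write $a=\sqrt\mu\,u$. For $1\le j\le m$ and $\sigma\in\{\pm1\}^B$, put

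$$f_{j,\sigma}=\frac12(a-10)^2+\frac\mu2\|z\|^2+\Phi(a-z_j)+\sum_{i=1}^m\Big[\frac12(z_i)_+^2+\sigma_{c(i)}Q(z_i)\Big].$$

Each bracket is convex, because $|q'|\le\frac12$. Every component is therefore $\mu$-strongly convex, with a $4$-Lipschitz gradient. There are $m2^B\le\kappa^{0.36}\sqrt T$ components, and their average is

$$F=\frac12(a-10)^2+\frac\mu2\|z\|^2+\frac1m\sum_i\Phi(a-z_i)+\frac12\|z_+\|^2 .$$

Take $\eta_0=\eta_*$. Start at $a=0$, with $z_i=h_*$ for $i\le\lceil1/\eta_*\rceil$ and $z_i=0$ otherwise.

The progress of $a$ will push recently sampled coordinates $z_i$ above zero. In the next epoch, the terms $Q$ will send some of these coordinates far below zero, which inflates $s_k^\top y_k$. The exponent $-1/4$ makes the resulting recursion for the learning rate stable.

**Orders of magnitude.** Call $\eta$ *admissible* if $\ell^{-10}\le\eta/\eta_*\le\ell^{10}$. Put $\eta_{-1}=\eta_*$, $\alpha_k=\mu T\eta_k$ and $h_k=\eta_k\alpha_k$.

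Write $X\lessapprox Y$ if $X\le\ell^{O(1)}Y$ with an exponent that does not depend on $C$. Write $X\approx Y$ if this holds in both directions. For admissible learning rates we have $h\ge\zeta$ and

$$\eta\approx\kappa^{1/3}T^{-1/2},\qquad\alpha\approx T^{1/2}\kappa^{-2/3},\qquad h\approx\zeta\approx\kappa^{-1/3}.$$

Since $T\ge\kappa^{3/4}$, each of the quantities

$$\eta=\frac h\alpha,\qquad\frac{\kappa^{1/3}}{mh},\qquad\frac{\sqrt T}{mh},\qquad\frac{\eta T}m,\qquad\frac mT,\qquad\frac1{\eta m},\qquad\frac{\kappa^{1/3}}{\kappa\alpha^2}\tag{7}$$

is at most $\kappa^{-1/100}$ for large $\kappa$. Also $\alpha\le N\alpha\lessapprox\ell^{-C}$.

**The induction hypothesis.** Call a coordinate *fresh* at snapshot $k$ if it is at most $3/m$ at snapshots $0,\dots,k$. Write $(\tilde a,\tilde z)$ for snapshot $k$. Let $\mathcal P_k$ be the following statement.

- (a) $\eta_{-1},\dots,\eta_k$ are admissible, and $0\le\tilde a\le11k\ell^{10}\alpha_*$.
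- (b) At most $2(k+1)\ell^{12}/\eta_*$ coordinates are not fresh, and $\tilde z_i\le13\ell^{21}h_*$ for all $i$.
- (c) $\sum_ip(\tilde z_i)\le\ell\,p(h_{k-1})/\eta_{k-1}$.
- (d) Every class has at least $1/(\ell\eta_{k-1})$ coordinates with $\tilde z_i\ge h_{k-1}$.

The starting point satisfies $\mathcal P_0$. For $k\le N$, the number of non-fresh coordinates allowed by (b) is $\lessapprox\kappa^{1/3}$.

In Lemmas 3.3–3.6 we fix $k<N$, condition on the past, and assume $\mathcal P_0,\dots,\mathcal P_k$. We also assume that all earlier epochs were good in the sense defined below. We drop the index $k$ from $\eta$, $\alpha$ and $h$.

Let $(j_t,\sigma_t)$ be the sample at step $t$, and let $\tilde q_i=q(\tilde z_i)$. The inner step is

$$a^+=a+\eta\mu\Big[10-a-\varphi(a-z_{j_t})+\varphi(\tilde a-\tilde z_{j_t})-\frac1m\sum_i\varphi(\tilde a-\tilde z_i)\Big],$$

$$\begin{aligned}z_i^+=z_i&-\eta\big[\mu z_i+(z_i)_++\sigma_{t,c(i)}(q(z_i)-\tilde q_i)\big]+\frac\eta m\varphi(\tilde a-\tilde z_i)\\&+\eta\,\mathbf 1_{\{j_t=i\}}\big[\varphi(a-z_i)-\varphi(\tilde a-\tilde z_i)\big].\end{aligned}\tag{8}$$

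The bracket in the update of $a$ lies in $[7,11]$ while $a\in[0,1]$. For large $C$, it follows that

$$7\alpha t/T\le a_t-\tilde a\le11\alpha t/T,\qquad0\le a_t\le\tfrac12 .\tag{9}$$

Put $\vartheta=1-\eta/2$ and $K_i(t)=\sum_{r<t}\vartheta^{t-1-r}\mathbf 1_{\{j_r=i\}}$. Call the epoch *good* if the following four conditions hold.

- (G1) For every class $c$ and all $r\le t\le T$,
$$\Big|\sum_{v=r}^{t-1}\sigma_{v,c}\Big|\le\ell\sqrt T,\qquad\Big|\sum_{v=r}^{t-1}\vartheta^{t-1-v}\sigma_{v,c}\Big|\le\frac\ell{\sqrt\eta}.$$
- (G2) For some $c$ and $r$, $\sum_{v=r}^{T-1}\sigma_{v,c}\le-\sqrt T/\ell$.
- (G3) Every coordinate is sampled at most $2T/m$ times, and $K_i(t)\le\ell$ for all $i$ and $t$.
- (G4) In every class, at least $1/(\ell\eta)$ distinct fresh coordinates are sampled during the last $\lfloor1/(8\eta)\rfloor$ steps.

**Lemma 3.3.** The epoch is good with probability at least $1-\kappa^{-2}$.

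*Proof.* For (G1), use Hoeffding's inequality and a union bound.

For (G2), the reflection principle shows that a given class fails with probability $O(1/\ell)$. The $B$ classes are independent, so all of them fail with probability $\kappa^{-\omega(1)}$.

For (G3), use Chernoff bounds, since $T/m\ge\kappa^{1/100}$ and $\mathbb EK_i(t)\le2/(\eta m)$.

For (G4), fix a class. Until the required number is reached, each step samples a new fresh coordinate of this class with conditional probability at least $1/(2B)$. The corresponding binomial mean exceeds $10/(\ell\eta)$, which is polynomially large. A Chernoff bound finishes the proof. ∎

From now on the epoch is assumed to be good.

**Lemma 3.4.** For all $i$ and all $r,t\le T$,

$$z_{i,t}\ge-(\tilde z_i)_--2\ell\eta\sqrt T\,\tilde q_i,\tag{10}$$

$$z_{i,t}\le\vartheta^t(\tilde z_i)_++12hK_i(t)+2\ell\sqrt\eta\,\tilde q_i+\frac2m,\tag{11}$$

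$$z_{i,T}\le z_{i,r}+\eta\tilde q_i\sum_{v=r}^{T-1}\sigma_{v,c(i)}+\alpha\max_v(z_{i,v})_-+\frac{3\eta T}m .\tag{12}$$

*Proof.* We omit the index $i$ and put $b=-\tilde z_-$. If $z\ge b$, each of $z_+$, $q(z)$ and $(z-\tilde z)_+$ is at most $z-b$. So (8) gives

$$z^+-b\ge(1-4\eta)(z-b)-\eta\tilde q\ge-\eta\tilde q .$$

If $z<b$, then $z<\min\{0,\tilde z\}$, and (8) gives $z^+\ge z+\eta\sigma\tilde q$. Summing from the last time that $z\ge b$ and using (G1) proves (10).

By (9), (b) and (7), the last bracket of (8) is at most $11\alpha+\tilde z_++z_-\le12\alpha+z_-$. Hence, for either sign of $z$,

$$z^+\le\vartheta z_++\eta\sigma\tilde q+\eta/m+12h\,\mathbf 1_{\{j_t=i\}} .$$

Unrolling this from the last time that $z<0$, or from time zero if there is none, proves (11).

Finally, $z_++\sigma q(z)\ge0$ and $0\le\varphi\le1$. Therefore

$$z^+\le z+\eta\sigma\tilde q+\eta\mu z_-+\eta/m+\eta\mathbf 1_{\{j_t=i\}} .$$

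Summing and using (G3) proves (12). ∎

At most one of the two terms on the right of (10) is nonzero, so these losses do not accumulate over epochs. Applying (10) to epochs $0,\dots,k$, and applying (11), we find that throughout the epoch

$$(z_i)_+\lessapprox h,\qquad(z_i)_-\lessapprox1,\qquad(z_i)_-\lessapprox\kappa^{1/3}/m\ \text{ if }i\text{ is fresh}.\tag{13}$$

**Lemma 3.5.** Statements (b), (c) and (d) hold at snapshot $k+1$.

*Proof.* By (11), a fresh coordinate stays fresh unless it is sampled in the last $\lceil\ell^2/\eta\rceil$ steps. Together with (11) and (G3), this gives (b).

For (c), note that $p(x+y)\le\zeta^{5/4}x^{3/4}+2y^2$ for $x,y\ge0$. Also $\tilde q_i^2\le p(\tilde z_i)$, and

$$\sum_iK_i(T)^{3/4}\le\sum_{r\ge0}\vartheta^{3r/4}=O(1/\eta).$$

Thus (11) gives

$$\sum_ip(z_{i,T})=O\Big(\frac{p(h)}\eta+\ell^2\eta\sum_ip(\tilde z_i)+\frac1m\Big)=O\Big(\frac{p(h)}\eta\Big).$$

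The last step uses $p(h)/\eta\approx h\alpha$ and (7).

For (d), let $i$ be fresh and $t\ge T/2$. By (13) and (7), we have $|z_i|,|\tilde z_i|=o(\alpha)$ and $z_i\ge-h/2$. By (9), the last bracket of (8) is then at least $3\alpha$. Hence

$$z_i^+\ge z_i-2\eta(z_i)_+-2\eta/m+3h\,\mathbf 1_{\{j_t=i\}} .$$

If $i$ is sampled during the last $\lfloor1/(8\eta)\rfloor$ steps, it therefore ends at a value of at least $\frac34\cdot\frac52h-1/m\ge h$. Now apply (G4). ∎

**Lemma 3.6.** Let $Y=\alpha_k(\eta_{k-1}/\eta_*)^{1/2}$. Then

$$\frac{49\alpha^2}\mu\le\|s_k\|^2\le\frac{122\alpha^2}\mu,\qquad\frac Y{2\ell^2}\le s_k^\top y_k\le3\ell^2Y .$$

*Proof.* Write $z$ for the final value, and put $\delta z=z-\tilde z$ and $\delta a=a_T-\tilde a$. We separate fresh from non-fresh coordinates and use (b) and (13). For both $z$ and $\tilde z$, this gives

$$\|z\|^2\lessapprox\kappa^{1/3},\qquad\|z_-\|_1\lessapprox\kappa^{1/3},\qquad\|z_+\|^2\lessapprox h .\tag{14}$$

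Since $\|s_k\|^2=(\delta a)^2/\mu+\|\delta z\|^2$, the first claim follows from (9) and (7).

By (6) and the definition of $p$,

$$Y=\eta\sqrt T\,p(h_{k-1})/\eta_{k-1}\approx\alpha .$$

Each convex term of $F$ contributes a nonnegative amount to $s_k^\top y_k$. The term $\frac12\|z_+\|^2$ contributes

$$\|z_+-\tilde z_+\|^2+\tilde z_-^\top z_++\tilde z_+^\top z_- .\tag{15}$$

The other terms contribute $O((\delta a)^2+(\mu+1/m)\|\delta z\|^2)$. By (7) and (14), this and the first term of (15) are $o(Y)$ when $C$ is large.

For the second term of (15), suppose $\tilde z_i<0<z_i$. Then $\tilde q_i=0$. Inequality (10), and (12) with $r=0$, give $(\tilde z_i)_-\le6\eta T/m$. Inequality (11) gives $z_i\le12hK_i(T)+2/m$. Since $\sum_iK_i(T)\le2/\eta$,

$$\tilde z_-^\top z_+\le\frac{144hT}m+\frac2m\|\tilde z_-\|_1=o(Y).$$

For the third term, (10) and (c) give

$$\tilde z_+^\top z_-\le2\ell\eta\sqrt T\sum_ip(\tilde z_i)\le2\ell^2Y .$$

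This proves the upper bound.

For the lower bound, take $c$ and $r$ from (G2). Let $i$ be a coordinate of class $c$ with $\tilde z_i\ge h_{k-1}$. By (b), we have $\tilde q_i\approx h$, so $D_i:=\eta\sqrt T\,\tilde q_i\approx1$.

In (12), the term containing the signs is at most $-D_i/\ell$. The other three terms are $\lessapprox h$, at most $2\alpha\ell D_i$, and $\lessapprox D_i\sqrt T/(mh)$, respectively. Each of them is $o(D_i/\ell)$. Hence $z_i\le-D_i/(2\ell)$, and

$$\tilde z_i(z_i)_-\ge\frac{\eta\sqrt T\,p(h_{k-1})}{2\ell}.$$

By (d), there are at least $1/(\ell\eta_{k-1})$ such coordinates. Summing over them proves the lower bound. ∎

**Theorem 3.7.** There is an absolute constant $C$ such that the following holds for all large $\kappa$. Let $\kappa^{3/4}\le T\le\kappa^{4/3}$, let $\eta_0>0$, and let $n\ge\kappa^{0.36}\sqrt T$ be a power of two. There is an instance with $n$ components and condition number at most $\kappa$ on which, with probability at least $1-1/\kappa$, the long rule satisfies

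$$\Delta_k>\frac{\Delta_0}2\qquad\text{for all }k\le\frac{\kappa^{2/3}}{\sqrt T\,\ln^C\kappa}.$$

*Proof.* By Remarks 1 and 2, it suffices to treat the instance above. Put $\chi_k=\ln(\eta_k/\eta_*)$. Substituting Lemma 3.6 into $\eta_{k+1}=\|s_k\|^2/(Ts_k^\top y_k)$ gives

$$\chi_{k+1}=\chi_k-\tfrac12\chi_{k-1}+\xi_k,\qquad|\xi_k|\le3\ln\ell,\qquad\chi_{-1}=\chi_0=0 .\tag{16}$$

The impulse response of this recursion is $1,1,\frac12,0$, followed by the same four numbers multiplied by successive powers of $-\frac14$. Its absolute sum is $10/3$. Hence $|\chi_{k+1}|\le10\ln\ell$, so $\eta_{k+1}$ is admissible.

Together with (9) and Lemma 3.5, this shows that a good epoch extends the induction to $\mathcal P_{k+1}$. By Lemma 3.3, all $N$ epochs are good with probability at least $1-1/\kappa$.

On this event $a\le\frac12$ throughout, so $F(\tilde w_k)\ge45$ for $k\le N$. Also $F(\tilde w_0)\le51$, and the point $a=10$, $z=0$ shows that $F(w_*)\le9.5$. Thus $\Delta_k>\Delta_0/2$. ∎

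**Corollary 2.** Let $\kappa$ be large, and let $n\in[\kappa,2\kappa]$ be a power of two. For every $T\ge1$ and $\eta_0>0$, there is an instance with $n$ components and condition number at most $\kappa$ with the following property. With probability at least $1-1/\kappa$, the long rule spends $\Omega(\kappa^{7/6}/\ln^C\kappa)$ component gradients before any snapshot halves the error.

*Proof.* An epoch costs at least $n+T$. If $T<\kappa^{3/4}$, Lemma 3.1(i) gives a cost of $\Omega(\kappa^{5/4})$. If $\kappa^{3/4}\le T\le\kappa^{7/6}$, Theorem 3.7 applies, and $(\kappa+T)\kappa^{2/3}/\sqrt T\ge\kappa^{7/6}$. If $T>\kappa^{7/6}$, a single epoch already costs this much. ∎

On the same instances, tuned SVRG halves the expected error with $O(\kappa)$ gradients [4].

**Remark 3.** The bound on $\xi_k$ in (16) is unaffected if each learning rate is changed by a bounded factor. Theorem 3.7 therefore also holds for constant rescalings of the long rule. By (2), it holds for every fixed convex combination of the two stepsizes that gives positive weight to the long one. By Remark 1, it holds for STSG even when the short branch is never taken.

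## 4. Conclusions

The original two-point learning rates do not retain the worst-case complexity of SVRG. The short rule and STSG can need order $\kappa$ epochs to halve the error. The long rule loses a polynomial factor whatever the epoch length. The instance that shows this is far from quadratic, and necessarily so: with $T\asymp n+\kappa\log^2\kappa$, the long rule matches tuned SVRG on least squares up to logarithms. With the same epoch length, its local rate on regularized logistic regression does not depend on $\kappa$.

We have not shown that the exponent $7/6$ is sharp. The bound also carries a large power of $\ln\kappa$, so it is an asymptotic statement. Our lower bounds do not cover every way of switching between the two stepsizes, and it remains open whether some such rule matches tuned SVRG on all strongly convex finite sums.

## References

[1] J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.*, 8 (1988), 141–148.

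[2] O. Burdakov, Y.-H. Dai and N. Huang, Stabilized Barzilai–Borwein method, *J. Comput. Math.*, 37 (2019), 916–936.

[3] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt and S. Lacoste-Julien, SVRG meets AdaGrad: Painless variance reduction, arXiv:2102.09645.

[4] R. Johnson and T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, in *Adv. Neural Inf. Process. Syst.*, (2013), 315–323.

[5] B. Li, L. Wang and G. B. Giannakis, Almost tune-free variance reduction, in *Proc. Int. Conf. Mach. Learn.*, (2020), arXiv:1908.09345.

[6] D. Li and R. Sun, On a faster R-linear convergence rate of the Barzilai–Borwein method, arXiv:2101.00205.

[7] G. Shao, W. Xue, G. Yu and X. Zheng, Improved SVRG for finite sum structure optimization with application to binary classification, *J. Ind. Manag. Optim.*, 16 (2020).

[8] C. Tan, S. Ma, Y.-H. Dai and Y. Qian, Barzilai–Borwein step size for stochastic gradient descent, in *Adv. Neural Inf. Process. Syst.*, (2016), 685–693.
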